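# POLICY-SPACE QUANTAL RESPONSE EQUILIBRIA OF LONG MARKOV GAMES SELECT THEIR OWN TEMPERATURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent approach to mechanism design in Markov games models the players by a quantal response equilibrium (QRE) over entire policies. For a fixed game, this equilibrium approaches Nash play as the rationality parameter $\lambda$ grows. We ask what it does when the game is long compared with $\log\lambda$. We answer this for fully observed, recurrent zero-sum Markov games with stochastic transitions and history-dependent policies. First, the equilibrium payoff is the payoff of uniformly random play plus $c_*\log\lambda$, up to lower-order terms, and we give a formula for $c_*$. Second, under a nondegeneracy condition, we determine the path of play. For a time of order $\log\lambda$, the players follow a stationary entropy-regularized equilibrium whose temperatures are positive and *independent of $\lambda$*. One player may then exploit the other, after which both play uniformly. Two case studies give closed forms for transition design and reward design. In one, a strictly dominated action has limiting frequency $1/17$ during the first phase, whatever the size of the fine attached to it.

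## 1 INTRODUCTION

A designer who tunes a Markov game needs a prediction of how it will be played. Anonymous (2026) uses the logit QRE of the normal-form game whose strategies are whole policies. That work differentiates the QRE of a small policy pool and bounds the distance to the gradient over the full policy space. It does not describe the full-space equilibrium itself.

One might expect this equilibrium to be slightly noisy Nash play when $\lambda$ is large. The usual justification is that regularization changes the value by at most $\max_i\log|\Pi_i|/\lambda$. However, the number of history-dependent policies is doubly exponential in the horizon, so this bound says nothing about long games.

We determine the equilibrium in that regime using two ideas. **Rationality as a budget:** A policy's choice at an unlikely history barely affects its payoff. Each player therefore starts with a budget $\log\lambda$, which falls by the surprisal of every opponent action and chance move. A player whose budget is exhausted acts almost uniformly. **Temperature as a price:** Randomizing drains the opponent's budget, so a player will give up reward for entropy. The exchange rate acts as a temperature. It is fixed by what can be won from an exhausted opponent, and it does not vanish as $\lambda\to\infty$.

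We obtain two main results. On the **payoff side**, Theorem 1 identifies the coefficient of $\log\lambda$, with an explicit error bound. On the **behavioral side**, Theorem 2 identifies the equilibrium path up to a total error $o(\log\lambda)$ over the whole game. This yields an expansion of every additive designer objective.

## 2 RELATED WORK

**Quantal Response over Policies** McKelvey & Palfrey (1995) introduced the QRE and showed that, in a fixed game, its limit points as $\lambda\to\infty$ are Nash equilibria. Ling et al. (2018) identified the reduced-normal-form QRE of a zero-sum tree with a dilated-entropy saddle point. Bai et al. (2022) proved a related equivalence for learning algorithms. Our Proposition 1 is a version of this equivalence. The gradient bound of Anonymous (2026) has a constant that grows with the number of omitted policies. We know of no earlier long-horizon asymptotics for this equilibrium.

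**Entropy in Dynamic Games** Agent QRE (McKelvey & Palfrey, 1998) and entropy-regularized stochastic games (Grau-Moya et al., 2018; Savas et al., 2019) take per-decision temperatures as inputs. We derive such a game, together with its temperatures, as a limit. Neyman & Okada (2000) and Gossner & Vieille (2002) compute values when one player's supply of randomness is limited. Here randomness is unlimited, and both players use it to exhaust each other.

Formula (5) below has the shape of Osher's (1984) solution of scalar Riemann problems. Our estimates adapt the perturbed test function method of Evans (1989).

## 3 PROBLEM SETTING

**Zero-Sum Markov Game** Fix the mechanism parameter $\theta$ and suppress it from the notation. The game has a finite state set $\mathcal Q$, an initial state $s_0$, action sets of sizes $m$ and $n$, and transitions $P(s'\mid s,a,b)$. Player 2 pays $R(s,a,b)$ to player 1. States and past actions are public.

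For a horizon $T$ and a discount factor $\gamma\in(0,1]$, put
$$\omega_t=\gamma^t\mathbf 1\{t<T\},\qquad \Omega=\sum_t\omega_t,\qquad N=\min\{T,(1-\gamma)^{-1}\}.$$
Thus $N$ is the effective horizon and $1-\omega_t\le t/N$. Player 1's utility is $U_1=\mathbb E\sum_t\omega_tR(s_t,a_t,b_t)$.

**Policy-Space QRE** Let $\Pi_i$ contain all maps from histories to actions of player $i$. Write $u$ for a uniform distribution and $\mathrm{KL}(\cdot)=\mathrm{KL}(\cdot\|u)$. The QRE $\boldsymbol\sigma^*$ is the unique saddle point on $\Delta(\Pi_1)\times\Delta(\Pi_2)$ of
$$U_1(\sigma_1,\sigma_2)-\lambda^{-1}\mathrm{KL}(\sigma_1)+\lambda^{-1}\mathrm{KL}(\sigma_2).$$
We set $L=\log\lambda$ and assume $L\ge2$.

**Standing Assumptions** Fix $c_0\in(0,1)$.

**Assumption 1.** *There is a state $s^\circ$ that, from any state and under any strategies, is visited in the next $|\mathcal Q|$ steps with probability at least $c_0$.*

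**Assumption 2.** *Every transition probability is at most $e^{-c_0}$.*

Functions of actions are extended bilinearly to mixed actions $x,y$. Let $H$ denote entropy and $\eta(s,a,b)=H(P(\cdot\mid s,a,b))$. We write $\langle\phi\rangle_{x,y}$ for the long-run average of $\phi(s,x(s),y(s))$ under a stationary pair, and $\rho=\langle R\rangle_{u,u}$. Unmarked norms are 1-norms.

## 4 LONG-HORIZON ANALYSIS OF THE POLICY-SPACE QRE

### 4.1 Rationality Budgets

For a behavior strategy $x$, let $x[h]$ be the product of player 1's action probabilities along the history $h$. Put $K_1(x)=\sum_hx[h]\,\mathrm{KL}(x(h))$, and define $K_2(y)$ likewise. For $\ell\in\mathbb R^2$, let $\Gamma(t,s,\ell)$ be the game that starts at time $t$ in state $s$ and has payoff
$$\mathbb E\sum_{k\ge t}\omega_k(R_k-\rho)-e^{-\ell_1}K_1(x)+e^{-\ell_2}K_2(y).$$
Denote its value by $V_t(s,\ell)$. When mixed actions $x,y$ produce the outcome $(a,b,s')$, the *budgets* $\ell$ change by
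$$\Delta=\big(\log[y_bP(s'\mid s,a,b)],\ \log[x_aP(s'\mid s,a,b)]\big).\tag{1}$$

**Proposition 1** Each $\Gamma(t,s,\ell)$ has a fully mixed saddle point. Start from budgets $(L,L)$ and update them by (1) along the play of $\boldsymbol\sigma^*$. After every history, the behavior strategies of $\boldsymbol\sigma^*$ form a fully mixed saddle point of $\Gamma(t,s_t,\ell_t)$.

The expected decreases of the two budgets are
$$I_1(s,x,y)=H(y)+\eta(s,x,y),\qquad I_2(s,x,y)=H(x)+\eta(s,x,y).$$

### 4.2 Temperature Selection

For temperatures $z=(\alpha,\beta)\in[0,\infty)^2$, let $G_z=R-\rho+\alpha I_2-\beta I_1$. Consider the average-payoff Shapley equation
$$\Psi(z)+w_z(s)=\max_x\min_y\,(G_z+Pw_z)(s,x,y),\qquad w_z(s^\circ)=0,\tag{2}$$
with optimal stationary strategies $x^z,y^z$. Against a uniform opponent, the best returns per unit of one's own budget are
$$\beta_0=\max_x\frac{\langle R-\rho\rangle_{x,u}}{\langle I_1\rangle_{x,u}},\qquad \alpha_0=\max_y\frac{\langle\rho-R\rangle_{u,y}}{\langle I_2\rangle_{u,y}}.\tag{3}$$
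Both are nonnegative.

**Proposition 2** (i) Equation (2) has a unique solution, which is Lipschitz in $z$. The function $\Psi$ increases in $\alpha$ and decreases in $\beta$ at rates at least $c_0$.

(ii) For $\alpha,\beta>0$, the strategies $x^z,y^z$ are unique and fully mixed. They and $(\Psi,w_z)$ are smooth in $z$, and
$$\nabla\Psi(z)=\big(\langle I_2\rangle_{x^z,y^z},\ -\langle I_1\rangle_{x^z,y^z}\big).\tag{4}$$

(iii) There is a unique $\alpha_1\ge0$ with $\Psi(\alpha_1,\beta_0)=0$. On the closed interval $\mathcal J$ between $\alpha_0$ and $\alpha_1$, the equation $\Psi(\alpha,g(\alpha))=0$ defines a continuous, strictly increasing function $g\ge0$.

Define
$$c_*=\begin{cases}\max_{\alpha\in\mathcal J}\,(g(\alpha)-\alpha),&\alpha_0\le\alpha_1,\\ \min_{\alpha\in\mathcal J}\,(g(\alpha)-\alpha),&\alpha_0>\alpha_1.\end{cases}\tag{5}$$

### 4.3 Payoff and Behavior Analysis

**Theorem 1 (Equilibrium Payoff):** For all $\lambda\ge e^2$, $T$ and $\gamma$,
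$$\big|U_1(\boldsymbol\sigma^*)-\rho\,\Omega-c_*L\big|\le C\Big(\sqrt L+\frac{L^2}{N}\Big),$$
where $C$ depends only on $|\mathcal Q|,m,n,c_0$ and $\max|R|$.

The error is $o(L)$ whenever $1\ll L\ll N$. The scale $L\asymp N$ is the threshold: if $L\gg N\gg1$, the payoff is the minimax value up to $o(N)$ (Appendix C.2).

To identify behavior, we need the optimum in (5) to be nondegenerate.

**Assumption 3.** *The optimizer $\alpha^*$ in (5) is unique, and $z^*=(\alpha^*,\beta^*)=(\alpha^*,g(\alpha^*))$ has positive entries. One of the following holds:*

- *(a) $\alpha_0=\alpha_1$;*
- *(b) $\alpha_0\neq\alpha_1$ and $g'(\alpha^*)\ne1$;*
- *(c) $\alpha^*$ is interior to $\mathcal J$ and $g''(\alpha^*)\ne0$.*

Write $(\hat x,\hat y)=(x^{z^*},y^{z^*})$ and $e_i=\langle I_i\rangle_{\hat x,\hat y}$. Label the players so that $e_1\le e_2$. Against $u$, the decision problem with reward $R-\rho-\beta_0I_1$ has optimal average zero. Let $x^0$ choose a maximizing action at each state in its Bellman equation, and put $e_0=\langle I_1\rangle_{x^0,u}$.

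**Assumption 4.** *If $e_1<e_2$, these maximizing actions are unique.*

Set $t_1=L/e_2$ and $t_2=t_1+(L-e_1t_1)/e_0$. Define the three-phase profile
$$(\bar x_t,\bar y_t)=\begin{cases}(\hat x,\hat y),&t<t_1,\\(x^0,u),&t_1\le t<t_2,\\(u,u),&t\ge t_2.\end{cases}$$

**Theorem 2 (Equilibrium Behavior):** Let Assumptions 1–4 hold, and let $x_t,y_t$ be the mixed actions of $\boldsymbol\sigma^*$ given the history at time $t$. As $\lambda\to\infty$, uniformly over $(T,\gamma)$ with $N\ge L^2$,
$$\sum_{t<T}\mathbb E\big[\|x_t-\bar x_t(s_t)\|+\|y_t-\bar y_t(s_t)\|\big]=o(L).$$
Consequently, for any fixed $f(s,a,b)$, the designer's objective $F=\mathbb E\sum_t\omega_tf(s_t,a_t,b_t)$ satisfies
$$F=\Omega\langle f\rangle_{u,u}+t_1\big(\langle f\rangle_{\hat x,\hat y}-\langle f\rangle_{u,u}\big)+(t_2-t_1)\big(\langle f\rangle_{x^0,u}-\langle f\rangle_{u,u}\big)+o(L).\tag{6}$$

Thus $\lambda$ determines how long each phase lasts, while the game alone determines what is played in it. Equation (6) also separates the two design settings of Anonymous (2026). For fixed $f$, changing transitions can move $F$ at order $\Omega$, whereas changing rewards moves it only at order $\log\lambda$.

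The proofs are in Appendices A–D.

## 5 CASE STUDY I: A PUBLIC COIN IN A SYMMETRIC GAME

**Setup** A skew-symmetric $m\times m$ matrix game $A$ with $Au\ne0$ is played repeatedly. The state is the latest toss of a public coin whose bias $\theta\in(0,1)$ the designer chooses. The coin has no effect on rewards.

**Results** Symmetry gives $\rho=0$, $\alpha_0=\beta_0>0$ and $\Psi(\alpha,\alpha)=0$. Hence Assumption 3(a) holds and $e_1=e_2$. By (3), the first phase consists of the one-shot logit QRE of $A$ with rationality
$$\lambda_{\rm eff}=\frac{\log m+H(\theta)}{\max_a(Au)_a}.$$
A noisier coin therefore raises the players' effective rationality in this phase. Consider rock–paper–scissors with doubled stakes when rock meets scissors, and a fair coin. Then $\lambda_{\rm eff}=3\log6\approx5.4$, even though $\lambda\to\infty$.

## 6 CASE STUDY II: FINES FOR A DOMINATED ACTION

**Setup** In each round, each player complies or offends. An offending player $i$ pays a fine $\theta_i$ to the other, where $\theta_1\ge\theta_2>0$. There are no other rewards, and the state is a fair public coin.

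**Results** Here $\alpha_0=\theta_2/\log16$ and
$$\Psi(\alpha,\beta)=\theta_1\varphi(\alpha/\theta_1)-\theta_2\varphi(\beta/\theta_2),\qquad \varphi(r)=r\log\Big(4\cosh\frac1{2r}\Big),$$
where $\varphi$ is positive and increasing. If $\theta_1>\theta_2$, then $\alpha/\theta_1<\beta/\theta_2$ wherever $\Psi=0$. Hence $H(x^z)<H(y^z)$, so $g'<1$ by (4), and both cases of (5) give $\alpha^*=\alpha_0$. Equal fines give the same conclusion by Section 5. Assumptions 3 and 4 hold, and player 1's limiting offence rate in the first phase is
$$\frac1{1+16^{\theta_1/\theta_2}}.$$
Only the ratio of the fines matters. With equal fines the rate is $1/17$. By (6), each player's expected discounted number of offences is then $\Omega/2-(0.48\ldots+o(1))\log\lambda$.

## 7 CONCLUSION

In long zero-sum Markov games, the policy-space QRE begins as a stationary regularized equilibrium at temperatures set by the game. Our analysis covers fully observed games with all history-dependent policies available. It expands the designer's objective, but does not prove convergence of its derivative in $\theta$. General-sum games, private observations, and the critical regime $\log\lambda\asymp N$ remain open.

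---

Throughout the appendices we subtract $\rho$ from $R$, so that $\rho=0$. Constants $c,C>0$ may change from line to line and never depend on $L,T,\gamma$.

## A PROOF OF PROPOSITION 1 (RATIONALITY BUDGETS)

*Proof.* Let $\sigma_1$ induce the behavior strategy $x$. Reveal the coordinates $\pi_1(h)$ in order of the length of $h$. The event that $h$ agrees with the earlier choices of $\pi_1$ is determined by earlier coordinates and has probability $x[h]$. Given this event, $\pi_1(h)$ has law $x(h)$. The chain rule and convexity of KL give $\mathrm{KL}(\sigma_1)\ge K_1(x)$. For any $x$, equality is attained by drawing $\pi_1(h)$ from $x(h)$ on this event and uniformly otherwise.

The same holds for player 2, and expected rewards depend only on behavior strategies. The normal-form saddle point with cost weights $e^{-\ell_1},e^{-\ell_2}$ has full support. It therefore induces a fully mixed saddle point of $\Gamma(t,s,\ell)$.

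If the first mixed actions are $x,y$, the payoff of $\Gamma(t,s,\ell)$ equals
$$\omega_tR(s,x,y)-e^{-\ell_1}\mathrm{KL}(x)+e^{-\ell_2}\mathrm{KL}(y)+\sum_{a,b,s'}\big[x_ay_bP\,U'-e^{-\ell_1}x_aK_1'+e^{-\ell_2}y_bK_2'\big].\tag{7}$$
Here $P=P(s'\mid s,a,b)>0$, and primes denote the reward and costs of the continuation after $(a,b,s')$. If $x_ay_b>0$, the bracket is $x_ay_bP$ times the payoff of $\Gamma(t+1,s',\ell+\Delta)$. So every continuation of a fully mixed saddle point is a saddle point. □

We record three consequences.

**Dynamic programming.** Fix player 2's fully mixed optimal strategy. Let player 1 use any first move and then play optimally in each continuation game. Brackets in (7) with $x_a=0$ are nonnegative, so we obtain a one-step lower bound on $V_t$. Iterating it gives, for any rule choosing $x_k$ and any bounded stopping time $\tau\ge t$,
$$V_t(s,\ell)\ge\mathbb E\Big[\sum_{t\le k<\tau}\big(\omega_kR_k-e^{-\ell_{1,k}}\mathrm{KL}(x_k)+e^{-\ell_{2,k}}\mathrm{KL}(y_k)\big)+V_\tau(s_\tau,\ell_\tau)\Big].\tag{8}$$
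Here $y_k$ is player 2's optimal first move in $\Gamma(k,s_k,\ell_k)$. Beyond the horizon, $V_k=0$ and $y_k=u$.

**Costs.** Let $\kappa_i=e^{-\ell_i}K_i$ at a saddle point. Player 1 can keep the same strategy when the cost weight is halved, so
$$0\le\kappa_1\le2\big[V_t(s,\ell_1+\log2,\ell_2)-V_t(s,\ell)\big].\tag{9}$$
A symmetric bound holds for $\kappa_2$. At a fully mixed saddle point, $\kappa_1=\mathbb E\sum_ke^{-\ell_{1,k}}\mathrm{KL}(x_k)$, and similarly for $\kappa_2$.

**Indifference.** Along equilibrium play, let $B_t=V_t(s_t,\ell_t)+\kappa_1$, with $\kappa_1$ taken in the continuation game. Then (7) gives
$$B_t=e^{-\ell_{2,t}}\mathrm{KL}(y_t)+\mathbb E[\omega_tR_t+B_{t+1}\mid h_t].$$
Player 2 minimizes this over the current mixed action, with all other mixed actions fixed. The first-order condition says that, for every $b$,
$$B_t=e^{-\ell_{2,t}}\log(ny_{t,b})+\omega_tR(s_t,x_t,b)+\mathbb E[B_{t+1}\mid h_t,b].\tag{10}$$

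## B PROOF OF PROPOSITION 2 (THE STATIONARY GAME)

The first lemma is standard (cf. Hoffman & Karp, 1966).

**Lemma 1** Restrict the mixed actions at each state to nonempty compact convex sets. Let $G(s,x,y)$ be continuous, concave in $x$ and convex in $y$. Then $\psi+w=\max_x\min_y(G+Pw)$ has a unique solution with $w(s^\circ)=0$. Solutions for $G$ and $G'$ satisfy
$$\min(G-G')\le\psi-\psi'\le\max(G-G'),\qquad\|w-w'\|\le C\max|G-G'|.$$

*Proof.* For fixed $\psi$, consider the map $w\mapsto\max\min\big(G-\psi+\sum_{s'\ne s^\circ}P(s'\mid\cdot)w(s')\big)$. Its $|\mathcal Q|$-th iterate is a contraction by Assumption 1. Its fixed point is continuous in $\psi$, nonnegative at $\psi=\min G$, and nonpositive at $\psi=\max G$. Some $\psi$ therefore gives $w(s^\circ)=0$.

Pair an optimal $x$ for $G$ with an optimal $y$ for $G'$. Under this pair,
$$\psi-\psi'+w-w'\le G-G'+P(w-w').$$
Averaging over the stationary law bounds $\psi-\psi'$. Iterating until $s^\circ$ is hit bounds $w-w'$. Exchanging $G$ and $G'$ gives the reverse bounds and uniqueness. □

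*Proof of Proposition 2.* Part (i) follows from Lemma 1, because $c_0\le I_i\le C$.

For (ii), each one-stage game has the form $x^\top Ay+\alpha H(x)-\beta H(y)$. Its saddle point is unique and interior. Its Hessian has a negative definite $x$-block and a positive definite $y$-block, so the saddle point is smooth in $(A,\alpha,\beta)$. By the envelope theorem, the linearization of (2) is $(\psi,w)\mapsto\psi+w-P^{x^z,y^z}w$. This is invertible on $\{w(s^\circ)=0\}$ by Lemma 1 with singleton action sets. The implicit function theorem gives smoothness. Averaging the differentiated equation gives (4).

For (iii), testing the two players against $u$ gives $\Psi(0,\beta_0)\le0\le\Psi(\alpha_0,0)$. By (i), $\alpha_1$ exists and $\Psi(\alpha,0)\ge0$ on $\mathcal J$. The claims about $g$ now follow from (i). □

For $\alpha,\beta>0$, the Gibbs form of the optimizers gives
$$(G_z+Pw_z)(s,x,y)-w_z(s)-\Psi(z)=\begin{cases}\beta\,\mathrm{KL}(y\|y^z(s)),&x=x^z(s),\\-\alpha\,\mathrm{KL}(x\|x^z(s)),&y=y^z(s).\end{cases}\tag{11}$$

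**Lemma 2** Fix a stationary pair. Suppose $\phi(s,x,y)$ differs from its value at that pair by at most $C$ times the distance of $(x,y)$ from the pair. Along any play, let $d_k$ be this distance at time $k$. For sums between bounded stopping times $\tau\le\tau'$,
$$\Big|\mathbb E\sum\omega_k(\phi_k-\langle\phi\rangle)\Big|\le C+C\,\mathbb E\sum d_k,$$
$$\mathbb E\Big|\sum(\phi_k-\langle\phi\rangle)\Big|\le C\sqrt{1+\mathbb E(\tau'-\tau)}+C\,\mathbb E\sum d_k.$$

*Proof.* Lemma 1 with singleton action sets gives a function $w$ such that $\phi_k-\langle\phi\rangle$ equals $w(s_k)-w(s_{k+1})+O(d_k)$ plus a bounded martingale difference. Use summation by parts for the first bound and the martingale's second moment for the second. □

## C PROOF OF THEOREM 1 (EQUILIBRIUM PAYOFF)

### C.1 Preliminary Lemmas

Write $p_z(\ell)=\beta\ell_1-\alpha\ell_2$, so that $R+\mathbb E\,p_z(\Delta)=G_z$. For $\ell\ge0$, let $v(\ell)$ be the extremum of $p_{(\alpha,g(\alpha))}(\ell)$ over $\mathcal J$, taken as in (5). Then $v$ is Lipschitz, homogeneous of degree one, nondecreasing in $\ell_1$ and nonincreasing in $\ell_2$. Also,
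$$v(1,1)=c_*,\qquad v(\ell_1,0)=\beta_0\ell_1,\qquad v(0,\ell_2)=-\alpha_0\ell_2.$$
Exchanging the players reflects the graph of $g$ and exchanges the two cases of (5). It thus negates both $V$ and $v$ and swaps their arguments. It suffices to prove lower bounds on $V$.

**Removing the discount.** Put $M_0=6L/c_0$. Let $\tilde V$ be the value when $\omega_k$ is replaced by $1$ for $k<M_0$. The new weights are still nonincreasing, and
$$|V-\tilde V|\le CL^2/N.\tag{12}$$
We consider only pairs $(t,\ell)$ with $\max_i\ell_i\le c_0(M_0-t)^+$. This class is closed under transitions. Within it, the current weight in $\tilde V$ is $1$ whenever either budget is positive.

**Budget increments.** Assumption 2 gives $\Delta_i\le-c_0$. Each of the at most $mn|\mathcal Q|$ outcomes has probability at most $e^{\Delta_i}$, so
$$\Pr(|\Delta_i|>r)\le Ce^{-r}.\tag{13}$$
It follows that, for any strategies,
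$$\sum_ke^{-|\ell_{i,k}|}\le C,\qquad \mathbb E\sum_k\mathbf 1\{\ell_{i,k}>0\}\,\ell_{i,k+1}^-\le C.\tag{14}$$
The first sum is dominated by geometric series. The second bounds the overshoot below zero, and follows from the first and (13). Finally, Pinsker's inequality gives
$$C\|y-u\|\le e^{-\ell_2}\mathrm{KL}(y)+C^2e^{\ell_2}/2.\tag{15}$$

**Lemma 3** If $\min_i\ell_i\le0$, then $|\tilde V_t(s,\ell)-v(\ell^+)|\le C$.

*Proof.* We apply (8) in three cases.

*Both budgets are nonpositive.* Player 1 plays $u$ forever. By Lemma 2, the expected reward is at least $-C-C\,\mathbb E\sum\|y_k-u\|$. By (14) and (15), player 2's cost offsets this up to a constant. So $\tilde V\ge-C$.

*Only $\ell_2$ is positive.* Player 1 plays $u$ until the first time $\tau$ with $\ell_{2,\tau}\le0$. By (3) and Lemma 1, some $w$ satisfies $R+\alpha_0I_2+Pw-w\ge0$ at every $(s,u,y)$. The expected reward before $\tau$ is therefore at least $-\alpha_0\mathbb E(\ell_2-\ell_{2,\tau})-C\ge-\alpha_0\ell_2-C$. At $\tau$ the first case applies.

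*Only $\ell_1$ is positive.* Player 1 plays $x^0$ until $\ell_1\le0$, at total cost at most $C$ by (14). Let $w^0$ be the bias function of the Bellman equation defining $x^0$. Since $H(y)\le H(u)$,
$$R-\beta_0I_1+Pw^0-w^0\ge-C\|y-u\|\quad\text{at }(s,x^0(s),y).$$
Sum this, use (14) and (15), and finish with the first case. The result is $\tilde V\ge\beta_0\ell_1-C$. □

For a differentiable function $W$, write $z_W=(-\partial_2W,\partial_1W)$.

**Lemma 4** Let $W:\mathbb R^2\to\mathbb R$ be differentiable, with $z_W$ taking values in $[0,C]^2$ and $\Lambda$-Lipschitz. Suppose $\Psi(z_W)\ge0$ on the positive quadrant and $W\le v$ on its boundary. Then, for $\ell>0$,
$$\tilde V_t(s,\ell)\ge W(\ell)-C-C\Lambda(1+\|\ell\|).$$

*Proof.* Player 1 plays $x^{z_W(\ell_k)}(s_k)$ until the first time $\tau$ at which a budget is nonpositive. This takes at most $1+\|\ell\|/c_0$ steps and costs at most $C$. Put $Y(s,\ell)=W(\ell)+w_{z_W(\ell)}(s)$. By (2), (13) and the Lipschitz continuity of $w_z$, each step satisfies
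$$R+\mathbb E\,Y(s',\ell+\Delta)-Y(s,\ell)\ge\Psi(z_W(\ell))-C\Lambda\ge-C\Lambda.$$
At $\tau$, Lemma 3 gives $\tilde V\ge W(\ell_\tau^+)-C\ge Y-C-C\|\ell_\tau^-\|$. Apply (8) and (14). □

**Lemma 5** $|\tilde V_t(s,\ell)-v(\ell^+)|\le C\sqrt{1+\|\ell^+\|}$.

*Proof.* By Lemma 3 we may assume $\ell>0$. If $\alpha_0\le\alpha_1$, apply Lemma 4 to a linear function $p_z$ attaining the maximum $v(\ell)$.

Otherwise, let $Z$ be the convex hull of the graph of $g$ over $\mathcal J$. Put $\mu=\sqrt{1+\|\ell\|}$ and
$$W(\ell')=\min_{z\in Z}\Big[p_z(\ell')+\frac\mu2\|z\|_2^2\Big]-\frac\mu2\max_{z\in Z}\|z\|_2^2.$$
Then $v-C\mu\le W\le v$ on the closed quadrant. The minimizer is $z_W(\ell')$. It is the Euclidean projection of $(\ell_2',-\ell_1')/\mu$ onto $Z$, so $\Lambda\le C/\mu$.

For $\ell_1'>0$ the bracket increases in $\beta$. The minimizer therefore has $\beta\le g(\alpha)$, which gives $\Psi(z_W)\ge0$. Lemma 4 completes the proof. □

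### C.2 Proof of Theorem 1

*Proof.* We have $U_1(\boldsymbol\sigma^*)=V_0(s_0,L,L)+\kappa_1-\kappa_2$. Lemma 5 and (12) show that the first term is within $C(\sqrt L+L^2/N)$ of $c_*L$. With (9), they give the same bound on $\kappa_1$ and $\kappa_2$. □

For the opposite regime, let $t_0=\lfloor L/\log(mn|\mathcal Q|)\rfloor$. At most $\lambda$ histories have length below $t_0$. Following a minimax strategy until $t_0$ and then playing $u$ therefore costs at most $C$. It loses at most $C\sum_{t\ge t_0}\omega_t$, which is $o(N)$ when $L\gg N$. This applies to both players, and also with either cost weight halved. By (9), $U_1(\boldsymbol\sigma^*)$ is within $C+o(N)$ of the minimax value.

## D PROOF OF THEOREM 2 (EQUILIBRIUM BEHAVIOR)

Lemma 5 does not determine behavior, because mistakes by the two players could cancel in the payoff. We first show that $V$ is locally affine up to a small multiple of $\log L$. An exponential-moment argument then excludes such cancellation.

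Since $N\ge L^2$, we now have $V=\tilde V+O(1)$, and $\omega_k=1-O(1/L)$ for $k=O(L)$. Put $\bar\ell_t=(L-e_1t,\,L-e_2t)$.

### D.1 Preliminary Lemmas

**Lemma 6** In case (c) of Assumption 3, there is a constant $\nu$ with the following property. For every $\varepsilon'\in(0,1)$ there are $\delta,r_0,C'>0$ such that
$$|\tilde V_t(s,\ell)-v(\ell)-\nu\log\ell_1|\le\varepsilon'\log\ell_1+C'$$
whenever $\ell_1>r_0$ and $|\ell_2/\ell_1-1|\le\delta/2$.

*Proof.* Write $r=\ell_1$ and $\xi=\ell_2/\ell_1-1$. In case (c), $g'(\alpha^*)=1$, so $e_1=e_2$. For small $|\xi|$, the optimizer defining $v$ is the solution near $\alpha^*$ of $g'(\alpha)=\ell_2/\ell_1$. Hence $v$ is smooth there and $\Psi(z_v)=0$. By (4), the vector $(\langle I_1\rangle,\langle I_2\rangle)$ at $z_v(\ell)$ equals $e(\ell)\ell/r$ for a scalar $e(\ell)=e_1+O(|\xi|)$.

**Step 1: The test function.** Define
$$q(s,x,y)=\mathbb E\Big[\tfrac12\Delta^\top\nabla^2v(1,1)\Delta+\nabla_\ell w_{z_v(\ell)}(s')\big|_{\ell=(1,1)}\cdot\Delta\Big].$$
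This function is bounded, and it is smooth near $(\hat x,\hat y)$. Put $\nu=\langle q\rangle_{\hat x,\hat y}/e_1$. By Lemma 1, choose $j$ with $q+Pj-j=\nu e_1$ under $(\hat x,\hat y)$. For $|\xi_0|\le\delta/2$, set
$$W=v+(\nu-\varepsilon')\log r-K(\xi-\xi_0)^2\sqrt r,\qquad Y=W+w_{z_W}(s)+j(s)/r.$$
Let $\mathcal D=\{r>r_0,\ |\xi|<\delta\}$ and $\mathcal D'=\{r>r_0/2,\ |\xi|<2\delta\}$. We choose $\delta,K,r_0,C'$ in that order, uniformly in $\xi_0$. Below, $C$ is independent of these choices, and $o(1)$ refers to $r\to\infty$ with $\delta$ and $K$ fixed. On $\mathcal D'$ we have $z_W=z^*+O(\delta)+o(1)$.

We claim that $\tilde V\ge Y-C'$ on $\mathcal D'$. Where $|\xi|\ge\delta$, this follows from Lemma 5 if $K\delta^2$ is large enough. Where $r\le r_0$, it follows by taking $C'$ large. On $\mathcal D$ we induct on $\lceil r/c_0\rceil$, using one step of (8) with $x=x^z(s)$ and $z=z_W(\ell)$.

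**Step 2: The one-step expansion.** Successors with $\|\Delta\|\le\sqrt r$ lie in $\mathcal D'$, so the induction hypothesis applies to them. By homogeneity of $v$, on $\mathcal D'$,
$$r\nabla^2W=\nabla^2v(1,1)+O(\delta)+o(1),\qquad r\nabla_\ell w_{z_W}=\nabla_\ell w_{z_v}\big|_{(1,1)}+O(\delta)+o(1).$$
At these successors, expand $W$ to second order and $w_{z_W}$ to first order. At the other successors, $\tilde V\ge-Cr$ by Lemma 5. By (13), using the same expansion for them costs $o(1/r)$ in expectation. With (11), we obtain
$$r\big(\tilde V_t-Y+C'\big)\ge r\Psi(z)+r\beta\,\mathrm{KL}(y\|y^z)+(q+Pj-j)(s,x^z,y)-C\delta-o(1).$$
The third term on the right is at least $\nu e_1-C\|y-y^z\|-C\delta-o(1)$. By Pinsker's inequality, the KL term absorbs $C\|y-y^z\|$ up to $O(1/r)$. Thus
$$r\big(\tilde V_t-Y+C'\big)\ge r\Psi(z)+\nu e_1-C\delta-o(1).\tag{16}$$

**Step 3: The sign.** Expanding $\Psi$ around $z_v(\ell)$ gives
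$$\begin{aligned}r\Psi(z)&\ge-e(\ell)\,\ell\cdot\nabla(W-v)-Cr\|\nabla(W-v)\|^2\\&\ge e(\ell)\Big(\varepsilon'-\nu+\tfrac12K(\xi-\xi_0)^2\sqrt r\Big)-CK^2(\xi-\xi_0)^2-C/r.\end{aligned}$$
For large $r_0$, the terms containing $K$ have a nonnegative sum. The right side of (16) is then at least $e_1\varepsilon'-C\delta-o(1)$. This is positive for small $\delta$ and large $r_0$, which closes the induction.

Taking $\xi_0=\xi$ gives the lower bound. Exchanging the players negates $v,w,q$ and $\nu$. Since $\log\ell_2=\log\ell_1+O(1)$, the upper bound follows after decreasing $\delta$ and increasing $r_0$ and $C'$. □

Set $\nu=0$ in cases (a) and (b), and put $\varepsilon_0=\beta^*/1000$. In the next two lemmas, $\varepsilon\in(0,1)$ is fixed and constants may depend on it.

**Lemma 7** There is $\delta>0$ such that the following holds for large $L$. Let $t\le(1-\varepsilon)t_1$ and $\|\ell-\bar\ell_t\|\le\delta L$. Then some $z\ge z^*/2$ satisfies $\Psi(z)=0$, $\|z-z^*\|\le C\|\ell-\bar\ell_t\|/L$, and
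$$|V_k(s,\ell')-p_z(\ell')-\nu\log L|\le\varepsilon_0\log L$$
for all $s$, all $k\le t_1$, and all $\ell'$ with $\|\ell'-\ell\|\le\sqrt L(\log L)^{1/4}$.

*Proof.* Take $\delta\le\varepsilon/4$, so that all budgets concerned lie in $[\varepsilon L/2,2L]$.

In case (c), take $z=z_v(\ell)$. Then $p_z$ is the tangent plane of $v$ at $\ell$, so $|v(\ell')-p_z(\ell')|\le C\sqrt{\log L}$. Apply Lemma 6 with $\varepsilon'<\varepsilon_0/2$, decreasing $\delta$ as needed.

In cases (a) and (b), take $z=z^*$. By symmetry it suffices to prove $\tilde V\ge p_{z^*}-C$ within distance $2\delta L$ of $\bar\ell_t$. If $\alpha_0\le\alpha_1$, apply Lemma 4 to $p_{z^*}$.

Otherwise $\alpha^*$ is an endpoint of $\mathcal J$. Uniqueness and $g'(\alpha^*)\ne1$ give a constant $c\in(0,1)$ with
$$g(\alpha)-\alpha\ge c_*+c|\alpha-\alpha^*|\quad\text{on }\mathcal J.$$
Define
$$z'=\begin{cases}z^*+(\alpha_0-\alpha_1)\,(1,\,1+c),&\alpha^*=\alpha_1,\\ z^*-(\beta^*-\beta_0)\,\big((1-c)^{-1},\,1\big),&\alpha^*=\alpha_0.\end{cases}$$
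The segment $[z^*,z']$ lies on or below the graph of $g$, so $\Psi\ge0$ on it. One endpoint has $\beta=\beta_0$ and the other has $\alpha=\alpha_0$. Hence $\min(p_{z^*},p_{z'})\le v$ on both half-axes.

Put $p=p_{z'}-p_{z^*}$. By construction $p(1,1)>0$, and $p(e_1,e_2)=-\nabla\Psi(z^*)\cdot(z'-z^*)\le0$. Thus $p(\bar\ell_t)\ge Lp(1,1)$.

Choose a smooth function $\chi(r)\le\min(r,0)$, with $0\le\chi'\le1$ and bounded $\chi''$, that vanishes for $r\ge p(1,1)/2$. Lemma 4 applies to $W=p_{z^*}+L\chi(p/L)$ with $\Lambda=O(1/L)$. For small $\delta$, this function equals $p_{z^*}$ in the required region. □

Along equilibrium play, let $D_k=\|x_k-\hat x(s_k)\|+\|y_k-\hat y(s_k)\|$. Put $M=\lceil L^{1/4}\rceil$.

**Lemma 8** Uniformly over histories $h_t$ with $t\le(1-\varepsilon)t_1$,
$$\frac1M\,\mathbb E\Big[\sum_{k=t}^{t+M-1}D_k\,\Big|\,h_t\Big]\le o(1)+\frac{C\|\ell_t-\bar\ell_t\|}{L}.$$

*Proof.* Since $D_k\le4$, we may assume $\|\ell_t-\bar\ell_t\|\le\delta L$. Condition on $h_t$, and take $z=(\alpha,\beta)$ from Lemma 7. Let $\tau$ be the first $k\ge t$ with $\|\ell_k-\ell_t\|\ge\sqrt L$, or $t+M$ if that is earlier. By (13) and Markov's inequality, $\Pr(\tau<t+M)\le CM/\sqrt L=o(1)$.

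**Step 1: Jumps before $\tau$ are $O(\sqrt L)$.** By Lemma 5 and (9), $B_k=v(\ell_k^+)+O(\sqrt L)$ at every history with $k\le t_1$. Lemmas 5 and 7 give $v=p_z+O(\sqrt L)$ on the ball in Lemma 7.

Suppose $k<\tau$ and $\log y_{k,b}\le-J$, where $J=C_1\sqrt L$. Monotonicity and Lipschitz continuity of $v$, together with $\mathbb E[\,|\Delta_2|\mid h_k,b]\le C$, give
$$\mathbb E[B_{k+1}\mid h_k,b]\le v(\ell_{1,k}-J,\ell_{2,k})+C\sqrt L\le B_k-\beta J+C\sqrt L.$$
For a large constant $C_1$, this contradicts (10). The symmetric argument bounds $\log x_{k,a}$. The positive transition probabilities are fixed, so $\|\ell_k-\ell_t\|\le C\sqrt L$ for all $t\le k\le\tau$.

Define
$$\zeta_k=B_k-p_z(\ell_k)-w_z(s_k)-\nu\log L,\qquad X_k=e^{2\zeta_k/\beta}.$$
Lemma 7 and (9) give $|\zeta_k|\le6\varepsilon_0\log L$ for large $L$. Hence $L^{-1/20}\le X_k\le L^{1/20}$ for $t\le k\le\tau$.

**Step 2: Deviations make $X_k$ grow.** For $k<\tau$, let $\mathbb E'$ be the one-step expectation in which $b$ is drawn from $y^z(s_k)$. The increment $\Delta$ is still computed from the equilibrium probabilities. Averaging (10) and using $\log(ny_{k,b})\le\log n$ gives
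$$\mathbb E'B_{k+1}-B_k\ge-R(s_k,x_k,y^z)-C/L.$$
Directly from (1),
$$R(s_k,x_k,y^z)+\mathbb E'p_z(\Delta)=G_z(s_k,x_k,y^z)-\beta\,\mathrm{KL}(y^z\|y_k).$$
Combining these with (11) and $\Psi(z)=0$ yields
$$\mathbb E'\zeta_{k+1}-\zeta_k\ge\alpha\,\mathrm{KL}(x_k\|x^z)+\beta\,\mathrm{KL}(y^z\|y_k)-C/L.$$
Both players' deviations now have the same sign.

To return to the equilibrium measure, use the Donsker–Varadhan inequality $\log\mathbb Ee^{\phi}\ge\mathbb E'\phi-\mathrm{KL}(y^z\|y_k)$. It gives
$$\log\mathbb E[X_{k+1}/X_k\mid h_k]\ge\frac{2\alpha}\beta\mathrm{KL}(x_k\|x^z)+\mathrm{KL}(y^z\|y_k)-\frac CL\ge c\,d_k^2-\frac CL,$$
where $d_k=\|x_k-x^z(s_k)\|+\|y_k-y^z(s_k)\|$. Therefore $\mathbb E[X_{k+1}-X_k\mid h_k]\ge X_k(c\,d_k^2-C/L)$.

Summing up to $\tau$ and using the bounds on $X_k$ gives $\mathbb E\sum_{t\le k<\tau}d_k^2\le CL^{1/10}$. By Cauchy–Schwarz, $\mathbb E\sum_{t\le k<\tau}d_k=o(M)$. The steps from $\tau$ onward contribute $o(M)$, and $D_k\le d_k+C\|z-z^*\|$. □

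### D.2 Proof of Theorem 2

*Proof.* Rounding $t_1$ and $t_2$ to integers changes the sums below by $O(1)$.

**First phase.** Put $S_t=\sum_{k<t}\mathbb ED_k$. The variables $\Delta_i+I_i$ are martingale differences with bounded variance. Lemma 2 applied to $I_1$ and $I_2$ therefore gives
$$\mathbb E\|\ell_t-\bar\ell_t\|\le C\sqrt L+CS_t\qquad(t\le t_1).$$
By Lemma 8, $S_{t+M}\le(1+CM/L)S_t+o(M)$ for $t\le(1-\varepsilon)t_1$. Iterating over $O(L/M)$ blocks yields $S_{t_1}\le o(L)+4\varepsilon t_1$. Since $\varepsilon$ is arbitrary,
$$S_{t_1}=o(L),\qquad\mathbb E\big\|\ell_{t_1}-(L-e_1t_1,\,0)\big\|=o(L).\tag{17}$$

**Exhausted players.** By (14), (15) and the bound $\kappa_2\le C\sqrt L$,
$$\mathbb E\sum_t\mathbf 1\{\ell_{2,t}\le0\}\|y_t-u\|\le C\sqrt L.$$
The same holds for player 1. At most $1+\ell_{2,t_1}^+/c_0$ times $t\ge t_1$ have $\ell_{2,t}>0$. Let $\tau$ now be the first time $t\ge t_1$ with $\ell_{1,t}\le0$, so that $\tau\le CL$. Then
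$$\mathbb E\sum_{t\ge t_1}\|y_t-u\|+\mathbb E\sum_{t\ge\tau}\|x_t-u\|=o(L).\tag{18}$$
If $e_1=e_2$, then $t_2=t_1$, and (17) gives $\mathbb E(\tau-t_1)=o(L)$. This proves the first claim in that case.

**Second phase.** Suppose $e_1<e_2$. By Proposition 1, Lemma 5, (9) and (17), the expected reward from $t_1$ onward is
$$\mathbb E\,v(\ell_{t_1}^+)+O(\sqrt L)=\beta_0(L-e_1t_1)+o(L).$$
By (18) and Lemma 2, the expected reward from $\tau$ onward is $o(L)$. By (14) and (17), $\mathbb E|\ell_{1,\tau}|=o(L)$, so $\mathbb E\sum_{t_1\le t<\tau}I_1=L-e_1t_1+o(L)$. The weights before $\tau$ are $1-O(1/L)$. Hence
$$\mathbb E\sum_{t_1\le t<\tau}(R-\beta_0I_1)(s_t,x_t,y_t)=o(L).$$

At $y=u$, the expression $R-\beta_0I_1+Pw^0-w^0$ is linear in $x$. By Assumption 4 it has the unique maximizer $x^0(s)$, where it is zero. Therefore
$$R-\beta_0I_1+Pw^0-w^0\le-c\|x-x^0(s)\|+C\|y-u\|.$$
Summing and using (18) gives $\mathbb E\sum_{t_1\le t<\tau}\|x_t-x^0(s_t)\|=o(L)$.

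Lemma 2 for the pair $(x^0,u)$, together with the martingale bound for $\Delta_1+I_1$, now yields
$$\mathbb E\big|\ell_{1,t_1}-\ell_{1,\tau}-e_0(\tau-t_1)\big|=o(L).$$
Thus $\mathbb E|\tau-t_2|=o(L)$. With (17) and (18), this proves the first claim.

Finally, apply Lemma 2 to $f$ on each of the three phases. Since $\omega_t=1-O(1/L)$ for $t<t_2$, this gives (6). □
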